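# Equilibrium Selection by Stochastic Learning in Finely Quantized Power Control Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** Quantizing the transmitter powers can split the unique Nash equilibrium of the energy-efficient power control game into many, and every strict one attracts reward-inaction learning locally. Xing and Chandramouli found in simulations that the outcome of their learning algorithm nevertheless hardly depends on its initialization. We determine when this is so, and which equilibrium is learned, for any number of users in a connected network whose continuous equilibrium lies inside the power range. The results are asymptotic. The number of levels grows, outside a set of arbitrarily small density, the step size is suitably small, and the initial probabilities follow fixed positive Lipschitz profiles. Let ρ < 1 be the network load. If ρ < 1/2, the algorithm converges with probability tending to one to an exact Nash equilibrium, the same for all initial profiles. If ρ > 1/2, then for almost all path gains the uniform start leads either to the pure equilibrium that is best for every user or to the one that is worst for every user, and a change of initial profile can switch between them. The selection theorem extends to a class of smooth games with increasing best responses.

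**Index Terms—** Equilibrium selection, game theory, learning automata, power control, quantization.

## I. INTRODUCTION

Mobile terminals that maximize the number of bits delivered per joule play a noncooperative game, which has a unique Nash equilibrium when powers are continuous [2], [3]. Practical transmitters have finitely many power levels, and quantization destroys uniqueness [4]. In a closely related game with 1 dB steps, Bacci *et al.* [5] counted about 21 equilibria on average near capacity. They also showed that best responses started from the lowest powers reach the most efficient one.

Xing and Chandramouli [1] proposed to solve the discrete game with linear reward-inaction automata, in an algorithm called DSLPC-I. Each terminal needs only its own payoff. Their analysis addresses the instability of non-Nash rest points and games with a single pure equilibrium. For games with several equilibria, their simulations suggest that the algorithm converges, that its outcome is nearly independent of the initialization, and that it favors the better equilibrium.

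General learning theory does not decide these questions. For small steps the algorithm follows the replicator equation [6], [7], under which every strict equilibrium is locally stable [6]; see also [8]. Iterated dominance confines play between the extreme equilibria [9], [10], but cannot separate them. Recent work on bandit learning of rationalizable actions [11], [12] has the same limitation. Global convergence is known for multiplicative updates in potential games [13], [14], and for smoothed fictitious play in supermodular games [15], [16], without identifying the limit. The present game is in general not supermodular, because its cross derivatives change sign at the inflection point of the efficiency function.

We answer all three questions for fine grids, under the conditions in the abstract. The answer depends on the load ρ, the Perron eigenvalue that also decides feasibility.

- **Light load, ρ < 1/2.** Learning restores uniqueness. With a polynomially small step size, DSLPC-I reaches one and the same strict equilibrium from every positive Lipschitz initial profile. This equilibrium is the limit of the unique bounded solution of an explicit N-dimensional differential equation, rounded to the grid.
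- **Heavy load, ρ > 1/2.** With a stretched-exponentially small step size, DSLPC-I reaches the best or the worst pure equilibrium, however many lie between them. The choice is made by the sign of one number χ that does not depend on the grid. We need χ ≠ 0, and we prove this for the uniform start and almost all path gains.
- **Efficiency.** At light load, the best equilibrium is learned on at most half of the grids that have several equilibria. At heavy load, the uniform start leads to the worst one on an open set of path gains.

Some ingredients are borrowed. Gaussian concentration under replicator dynamics appears in [17]. An eigenvalue threshold of one half is familiar from convergence rates in stochastic approximation [18]. Our argument along ordered lines follows an idea of Hirsch [19]. The closest result in spirit is [20], where the speed of Bayesian learning decides whether a two-action coordination game forgets its initial condition.

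Section II describes the algorithm and the class of games, and Section III the power control model. Section IV studies two limiting differential equations. Section V proves the selection theorem, Section VI applies it to power control, and Section VII concludes.

## II. MATHEMATICAL PRELIMINARIES

There are $N\ge2$ players with smooth mean payoffs $u_i:[0,1]^N\to[0,1]$. In the *m-level game* each player chooses from $\{\delta,2\delta,\dots,1\}$, where $\delta=1/m$. A distribution written in place of an argument means an average, and $x[g]$ is the mean of $g$ under $x$.

Fix positive Lipschitz functions $\pi_i$ on $[0,1]$, the *initial profiles*, and a step size $b\le1/2$. The *uniform start* is $\pi_i\equiv1$.

**DSLPC-I** [1]

1. Set $x_i(0,a)\propto\pi_i(a)$ on the levels.
2. In slot $k$, the players independently draw levels $a_i$ from $x_i(k,\cdot)$.
3. Player $i$ receives $r_i\in[0,1]$, with conditional mean $u_i(a_1,\dots,a_N)$ given these levels and the past.
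4. Player $i$ sets $x_i(k+1,a)=x_i(k,a)+b\,r_i\,(\mathbf 1\{a=a_i\}-x_i(k,a))$.

Step 3 allows exact payoffs as well as one-bit feedback. Write $U_i(k,\cdot)=u_i(\cdot,x_{-i}(k))$, and let $\bar U_i(k)$ be its mean under $x_i(k)$. Then

$$E[x_i(k+1,a)\mid\text{past}]=x_i(k,a)\bigl(1+b(U_i(k,a)-\bar U_i(k))\bigr).\tag{1}$$

We make three assumptions.

- **(A1)** $\partial_iu_i(a)=k_i(a)\,(B_i(a_{-i})-a_i)$, where $k_i>0$ and $B_i$ are smooth and $B_i$ is nondecreasing.
- **(A2)** The map $B$, clipped to $[0,1]^N$, has a single fixed point $a^*$, which is interior.
- **(A3)** The Jacobian $J=DB(a^*)$ is irreducible, with spectral radius $\rho<1$.

Put $\kappa_i=k_i(a^*)$ and $\alpha=1-\rho\in(0,1)$. Let $\xi$ and $\ell$ be positive right and left Perron vectors of $J$, with $\ell\cdot\xi=1$. Vectors are ordered componentwise and carry the norm $|y|=\max_i|y_i/\xi_i|$. Every other eigenvalue of $J$ has real part below $\rho$. Hence

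$$|Jy|\le\rho|y|,\qquad |r^{J-\rho I}y|\le|y|\ \ (r\ge1),\qquad r^{J-\rho I}\to\xi\ell^{\mathsf T}\ \ (r\to\infty).\tag{2}$$

The letters $c,C$ denote positive constants that do not depend on $m$, $b$ or time.

## III. PROBLEM FORMULATION

### A. Utility Function and Power Control Game

User $i$ transmits with power $p_i=P(a_i)$. The function $P$ is positive and increasing. It is either affine or exponential, so the levels are equally spaced in watts or in decibels. The signal-to-interference ratio and the normalized utility are

$$\gamma_i=\frac{h_ip_i}{I_i},\qquad I_i=\sigma_i+\sum_{j\ne i}F_{ij}h_jp_j,\qquad u_i=\nu_i\frac{f(\gamma_i)}{p_i},\qquad f(\gamma)=(1-e^{-\gamma/2})^M.$$

Here $h_i>0$ is a path gain, $\sigma_i>0$ is noise, and $M\ge2$ is the packet length. The normalization $\nu_i\in(0,P(0)]$ is fixed in advance. The matrix $F\ge0$ is irreducible with zero diagonal. The single cell of [1] has $F_{ij}=1/S$ for $j\ne i$, where $S$ is the spreading gain.

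The elasticity $\gamma f'/f=M(\gamma/2)/(e^{\gamma/2}-1)$ has negative derivative and equals 1 at a single point $\gamma^*$. The *load* $\rho$ is the spectral radius of $\gamma^*F$. We assume $\rho<1$ and put

$$q^*=(I-\gamma^*F)^{-1}\gamma^*\sigma,\qquad H=\{h:\ P(0)<q_i^*/h_i<P(1)\text{ for all }i\}.$$

**Lemma 1:** For $h\in H$, the game satisfies (A1)–(A3), with $P(a_i^*)=q_i^*/h_i$ and with $\rho$ equal to the load.

*Proof:* The derivative $\partial_iu_i$ is a positive smooth multiple of $\gamma^*-\gamma_i$. This gives (A1) with $B_i=P^{-1}(\gamma^*I_i/h_i)$. In terms of the received powers $q_i=h_ip_i$, the map $B$ is $q\mapsto\gamma^*(\sigma+Fq)$. It is a contraction in the Perron norm, also after clipping, which gives (A2). Finally,

$$J=D^{-1}\gamma^*FD,\qquad D=\operatorname{diag}(h_iP'(a_i^*)).\tag{3}$$

This gives (A3). ∎

Utility decreases with interference. So if $a\le a'$ are pure equilibria, then $u_i(a)\ge u_i(a_i',a_{-i})\ge u_i(a')$. The least pure equilibrium is therefore best for every user, and the greatest is worst.

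### B. The Lattice Game

For $\theta\in\mathbb R^N$, put $\Phi(y)=\Phi_\theta(y)=\theta+J(y-\theta)$. Let $[y]^-=\lceil y-\frac12\rceil$ and $[y]^+=\lfloor y+\frac12\rfloor$ denote rounding with ties broken down and up.

**Definition 1:** A point $n\in\mathbb Z^N$ is a *lattice equilibrium* if $|n_i-\Phi(n)_i|\le\frac12$ for all $i$. It is *strict* if all these inequalities are strict. The point $\theta$ is *regular* if all its lattice equilibria are strict.

Lattice equilibria lie within a fixed distance of $\theta$. The irregular points form a closed, $\mathbb Z^N$-periodic set contained in countably many hyperplanes.

**Lemma 2:**

(a) There are least and greatest lattice equilibria $\underline n(\theta)$ and $\overline n(\theta)$. Every $n\in\mathbb Z^N$ with $n\ge[\Phi(n)]^-$ satisfies $n\ge\underline n$, and symmetrically for $\overline n$.

(b) Let $m\to\infty$ with $ma^*$ bounded away from the irregular points. For large $m$, the pure Nash equilibria of the $m$-level game are exactly the points $\hat a=n/m$, where $n$ is a lattice equilibrium for $\theta=ma^*$. Each satisfies, for all levels $a$,

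$$u_i(a,\hat a_{-i})-u_i(\hat a)\le-c\,(a-\hat a_i)^2.\tag{4}$$

*Proof:* (a) The monotone map $n\mapsto[\Phi(n)]^-$ preserves every large box $\{|n-\theta|\le r\}$. By Tarski's theorem, its least fixed point lies below every $n$ with $n\ge[\Phi(n)]^-$. That fixed point is a lattice equilibrium, and every lattice equilibrium satisfies this inequality.

(b) By (A1), a pure equilibrium is within $O(\delta)$ of its image under the clipped map $B$. By (A2) it tends to $a^*$, and since $I-J$ is invertible it is within $O(\delta)$ of $a^*$. For bounded $n-\theta$ and $d$, integration of (A1) gives

$$m^2\Bigl[u_i\Bigl(\frac{n_i+d}m,\frac{n_{-i}}m\Bigr)-u_i\Bigl(\frac nm\Bigr)\Bigr]=-\frac{\kappa_i}2\,d\,\bigl(d+2(n_i-\Phi(n)_i)\bigr)+O(\delta).$$

For $|d|$ above a large constant, (A1) bounds the left side by $-cd^2$. Regularity keeps $|n_i-\Phi(n)_i|$ away from $\frac12$ at equilibria, and keeps some coordinate uniformly above $\frac12$ at other points. Both claims follow. ∎

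**Remark 1:** Lattice equilibria are the integer points of $\theta+(I-J)^{-1}[-\frac12,\frac12]^N$. By the usual volume count, their mean number over $\theta\in[0,1)^N$ is

$$\frac1{\det(I-J)}=\exp\sum_{k\ge1}\frac{\operatorname{tr}J^k}k>1.\tag{5}$$

Thus every game in our class has several equilibria for a set of $\theta$ of positive measure.

## IV. TWO LIMITING DIFFERENTIAL EQUATIONS

At time $t=kb$, a player's distribution will have width about $t^{-1/2}$, and its center will be about $|\chi|t^{-\alpha}$ from $a^*$. The selection depends on which of these first reaches the grid spacing.

### A. Before the Grid Is Resolved

Consider *scores* $Y_i(t,a)$, $a\in[0,1]$, with $|Y_i'''|\le Ct$. Primes denote derivatives in $a$, and dots derivatives in $t$. Define

$$Z_i=Y_i'-t\,\partial_iu_i(\cdot,a_{-i}^*),\qquad z_i=Z_i(a_i^*)/\kappa_i,\qquad V=\|Z\|/t,$$

where $\|Z\|$ is the largest $C^1$ norm of the $Z_i$. Let $G_i$ be the distribution proportional to $\pi_ie^{Y_i}$ on the levels. We also allow $\delta=0$, in which case $G_i$ is a density on $[0,1]$.

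**Lemma 3:** There is $\eta_0>0$ such that the following holds for each player whenever $t\ge1$ and $V\le\eta_0$. The index $i$ is omitted.

(a) $Y$ has a unique maximizer $s$, and $s-a^*=z/t+O(V^2)$. With $c_1,C_1$ depending only on the game,

$$c_1t(a-s)^2\le Y(s)-Y(a)\le C_1t(a-s)^2,$$
$$Y(s)-Y(a)=\tfrac t2(a-s)^2\bigl(\kappa+O(V+|a-s|)\bigr).$$

(b) $G[(a-s)^2]\le C(1/t+\delta^2)$ and $|G[a-s]|\le C(1/t+\delta)$.

*Proof:* (a) On a fixed neighborhood of $a^*$ we have $Y''\le-\kappa t/2$. Outside it, (A1) shows that $Y'$ has order $t$ and the sign of $a^*-a$. Expanding $Y'(s)=0$ about $a^*$, and $Y$ about $s$, gives the formulas.

(b) Let $\omega=t^{-1/2}+\delta$ and $\varphi=\pi e^{Y-Y(s)}$, and give each level weight $\delta$. The total mass of $\varphi$ is at least $c\omega e^{-C_1t\omega^2}$. Its mass on $j\omega\le|a-s|<(j+1)\omega$ is at most $C\omega e^{-c_1j^2t\omega^2}$. Since $t\omega^2\ge1$, summing over large $j$ proves the first bound. The second follows from it when $t\delta^2\ge1$.

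Suppose $t\delta^2<1$. Integration by parts gives $\int Y'\varphi=O(t^{-1/2})$. Since $Y'(a)=Y''(s)(a-s)+O(t(a-s)^2)$, we obtain $\int(a-s)\varphi=O(t^{-3/2})$. The function $(a-s)\varphi$ has total variation $O(t^{-1/2})$, so its Riemann sum differs from its integral by $O(\delta t^{-1/2})$. Now divide by the total mass, which is at least $ct^{-1/2}$. ∎

Suppose next that $\dot Y_i'=\partial_iu_i(\cdot,x_{-i})+O(\delta^2)$ in $C^1$, for distributions $x_j$ with mean vector $\bar a$. Suppose also that their second moments about $a_j^*$ are $O(V^2+1/t+\delta^2)$. Taylor expansion at $a^*$ gives

$$\dot z=J(\bar a-a^*)+O(V^2+1/t+\delta^2),\qquad\|\dot Z\|\le C\bigl(|\bar a-a^*|+V^2+1/t+\delta^2\bigr).\tag{6}$$

Write $R=V^2+t^{-\beta}+\delta$. If the $x_j$ obey the bounds of Lemma 3(b), then with $\beta=1$,

$$\|\dot Z\|\le C(|z|/t+R),\qquad|\dot z|\le\rho|z|/t+CR,\tag{7}$$
$$|\dot z-Jz/t|\le CR.\tag{8}$$

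**Lemma 4:** Given $\beta\in(\alpha,1]$ and the constant in (7), there are $\eta\in(0,\eta_0/2)$ and $K$ with the following property for small $\delta$. Let $T_0\ge\eta^{-2/\beta}$ and $V(T_0)\le\eta^2$, and put

$$\phi(t)=\eta(T_0/t)^\alpha+K\delta.$$

Suppose (7) holds at almost every $t\le T_1$ such that $V\le\phi$ on $[T_0,t]$. Then $V\le\phi/2$ on $[T_0,T_1]$. If (8) also holds, then for $T_0\le T\le t\le T_1$,

$$\bigl|t^{-\rho}z(t)-(t/T)^{J-\rho I}T^{-\rho}z(T)\bigr|\le C\bigl(T^{-\alpha}+T^{\alpha-\beta}+\delta t^\alpha\bigr),\tag{9}$$

where $C$ may depend on $T_0$.

*Proof:* Assume $K^2\delta\le1$, and put $\psi=\eta^2(T_0/t)^\alpha+\delta$. As long as $V\le\phi$,

$$R\le2\eta^2(T_0/t)^{2\alpha}+\eta^2(T_0/t)^\beta+3\delta\le3\psi.$$

The second inequality in (7) gives

$$t^{-\rho}|z(t)|\le T_0^{-\rho}|z(T_0)|+C\int_{T_0}^tv^{-\rho}R(v)\,dv.$$

Since $\rho+2\alpha>1$ and $\rho+\beta>1$, this yields $|z|/t\le C\psi$. Integrating the first inequality in (7) then gives $V\le C\psi$, with $C$ independent of $\eta$, $K$ and $T_0$. For small $\eta$ and large $K$ we have $C\psi\le\phi/2$. By continuity, $V$ never reaches $\phi$. Variation of constants in (8), together with (2), gives (9). ∎

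The *continuum equation* is

$$\dot Y_i'=\partial_iu_i(\cdot,G_{-i}),\qquad Y'(0,\cdot)=0,\qquad\delta=0.\tag{10}$$

Its right side is bounded and Lipschitz in $Y'$, so it has a unique global solution.

**Lemma 5:** Along (10), $V\to0$, and $t^{-\rho}z(t)\to\chi\xi$ for some real $\chi$.

*Proof:* Iterate the clipped map $B$ from the bottom and the top corner of the cube. The two monotone sequences $\underline a^n$ and $\overline a^n$ converge to $a^*$ by (A2).

Suppose each $G_j$ concentrates asymptotically on $[\underline a_j^n,\overline a_j^n]$, and fix $\epsilon>0$. By (A1), $\dot Y_i'\le-c$ on $a\ge\overline a_i^{n+1}+\epsilon$ for large $t$. Hence the mass above $\overline a_i^{n+1}+2\epsilon$ tends to zero. The lower side is symmetric. By induction $G$ concentrates at $a^*$, so $\|\dot Z\|\to0$ and $V\to0$.

Lemmas 3 and 4 now apply. By (9), $t^{-\rho}\ell\cdot z$ has a limit $\chi$. By (9) and (2), $t^{-\rho}z\to\chi\xi$. ∎

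**Definition 2:** The number $\chi$ is the *approach index*. It depends on the game and the initial profiles, but not on $m$ or $b$.

### B. After the Grid Is Resolved

Let $\mu_i(y_i,\tau)$ be the mean of the discrete Gaussian on $\mathbb Z$ with weights $e^{-\kappa_i\tau(n-y_i)^2/2}$. It increases in $y_i$ and equals $y_i$ on $\frac12\mathbb Z$, so $\mu-y$ is bounded. By Poisson summation, $\mu-y$ and its derivative in $y$ are uniformly $O(\tau)$ as $\tau\to0$. For each $\epsilon>0$ and all large $\tau$, uniformly in $y$,

$$[y_i-\epsilon]^+-\epsilon\le\mu_i(y_i,\tau)\le[y_i+\epsilon]^-+\epsilon.\tag{11}$$

The *lattice equation* is

$$\tau\,\frac{dy}{d\tau}=\Phi_\theta(\mu(y,\tau))-y,\qquad\tau>0.\tag{12}$$

**Lemma 6:** Fix $\zeta\in\mathbb R$. For each $\theta$, equation (12) has exactly one solution for which $y-\zeta\xi\tau^{-\alpha}$ is bounded. Outside a closed periodic null set of $\theta$, this solution tends to $\Phi(n^\zeta)$ as $\tau\to\infty$, where $n^\zeta=n^\zeta(\theta)$ is a strict lattice equilibrium and is locally constant in $\theta$.

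*Proof:* By variation of constants and (2), such solutions are exactly those of

$$y(\tau)=\theta+\zeta\xi\tau^{-\alpha}+\int_0^\tau(\tau/v)^{J-I}J\bigl(\mu(y(v),v)-y(v)\bigr)\frac{dv}v.$$

On bounded time intervals, the integrand, including the factor $1/v$, is bounded and uniformly Lipschitz in $y$. Picard iteration gives a unique solution, continuous in $\theta$. The integral is bounded for all $\tau$ and vanishes as $\tau\to0$.

Use the time $\lambda=\log\tau$. For $\lambda\ge0$, solutions are bounded and Lipschitz. Let $y$ and $\tilde y$ belong to $\theta$ and $\theta+\epsilon\xi$, where $\epsilon>0$. With $g=\alpha\epsilon\xi/4$, the map of the second equation is $\Phi+4g$. We show in two steps that

$$\liminf\tilde y_i>\limsup y_i\quad\text{for every }i.\tag{13}$$

*Step 1: for every real $r$, $\tilde y(\lambda)\ge y(\lambda+r)+3g$ for all large $\lambda$.*

The difference $d=\tilde y-y$ tends to $\epsilon\xi>4g$ as $\lambda\to-\infty$. While $d\ge0$, its derivative is at least $4g-d$. Hence $d\ge4g$ always, which settles $r=0$.

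Suppose the claim holds for $r$. Since $y$ is Lipschitz, there is $r_0>0$, independent of $r$, such that $d(\lambda)=\tilde y(\lambda)-y(\lambda+r')$ is eventually at least $2g$ whenever $|r'-r|\le r_0$. By (11),

$$\mu(\tilde y(\lambda),e^\lambda)\ge\mu(y(\lambda+r'),e^{\lambda+r'})-o(1).$$

So the derivative of $d$ is at least $4g-d-o(1)$, and the claim holds for $r'$. Finitely many such extensions reach any $r$.

*Step 2: proof of (13).*

Choose $\lambda_k\to\infty$ with $y_i(\lambda_k)\to\limsup y_i$. Along a subsequence, $y(\lambda_k+\cdot)$ converges locally uniformly to a bounded curve on $\mathbb R$. Let $y^{\max}$ be the componentwise supremum of this curve. Variation of constants from the remote past, with (11), gives

$$y^{\max}\le\Phi([y^{\max}]^+).$$

By Step 1, $\liminf_k\tilde y(\lambda_k)\ge y^{\max}+3g$. At large times the orthant $\{\tilde y\ge y^{\max}+2g\}$ cannot be left, because on it (11) gives

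$$d\tilde y/d\lambda\ge\Phi([y^{\max}]^+)+3g-\tilde y\ge y^{\max}+3g-\tilde y.$$

This proves (13).

By (13), the intervals $[\liminf y_i,\limsup y_i]$ are pairwise disjoint as $\theta$ runs along any line parallel to $\xi$. All but countably many are therefore single points outside $\mathbb Z+\frac12$. Call $\theta$ *good* if this holds for every $i$. Then $\mu(y,\tau)$ tends to an integer vector $n$, the limit of $y$ is $\Phi(n)$, and $n$ is a strict lattice equilibrium.

For good $\theta$, take a small closed ball about $\Phi(n)$ inside the open unit cube centered at $n$. On this ball $\mu\to n$ uniformly. So the ball is forward invariant at large times, also for nearby parameters. By continuous dependence, the good set is open and $n$ is locally constant. The good set is periodic, and its complement is null by Fubini's theorem. ∎

## V. THE EQUILIBRIUM SELECTED BY DSLPC-I

### A. Control of the Random Fluctuations

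Call step sizes $b=b_m$ *admissible* if

$$b\le m^{-q_0}\quad(\rho\le\tfrac12),\qquad\qquad b\le e^{-m^{q_1}}\ \text{ for some fixed }q_1>\frac{2\rho-1}{1-\rho}\quad(\rho>\tfrac12).$$

The constant $q_0\ge10$ depends only on the game and is fixed in Lemma 7. We do not claim that these rates are optimal.

Define the scores of the algorithm by

$$Y_i(kb,a)=\sum_{j<k}\log\bigl(1+b(U_i(j,a)-\bar U_i(j))\bigr),\qquad a\in[0,1],$$

and interpolate linearly in time. The state at time $t$ is $x(\lfloor t/b\rfloor)$. Then $\dot Y_i'=\partial_iu_i(\cdot,x_{-i})+O(b)$ in $C^2$.

For each level, (1) shows that

$$\Lambda_i(k,a)=x_i(k,a)\,e^{-Y_i(kb,a)}/x_i(0,a)$$

is a nonnegative martingale starting at 1. Let $\Omega_m$ be the event that, for all players, levels and slots,

- $\Lambda_i(k,a)\le m^2$, and
- $|\Lambda_i(k,a)-1|\le\delta$ whenever $b\sum_{j<k}e^{-Y_i(jb,a)}\le b^{-1/2}$.

Put $t_m=m^{\max(2,1/\alpha)}$.

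**Lemma 7:** For admissible step sizes, $\Pr(\Omega_m)\to1$. Fix $T_0$, $\eta$ and $K$. On $\Omega_m$, for large $m$, the state at time $t$ satisfies

$$|x_i(a)-G_i(a)|\le C\delta\,G_i(a)+C\delta^4\quad\text{for all levels }a\tag{14}$$

in each of the following cases:

1. $t$ lies in a fixed bounded interval;
2. $T_0\le t\le t_m\sqrt{\log m}$ and $V\le\phi$ on $[T_0,t]$.

The constant $C$ does not depend on $T_0$, $\eta$ or $K$.

*Proof:* Omit the index $i$. By the maximal inequality, the first requirement of $\Omega_m$ fails with probability at most $N/m$.

The conditional variance of $x(k+1,a)$ is at most $b^2x(k,a)$. That of $\Lambda(k+1,a)$ is therefore at most $Cb^2m\Lambda(k,a)e^{-Y(kb,a)}$. Stop at the first $k$ with $|\Lambda-1|>\delta$ or $b\sum_{j\le k}e^{-Y(jb,a)}>b^{-1/2}$. The stopped martingale has variance at most $Cm\sqrt b$. By Doob's inequality and a union bound, the second requirement fails with probability at most $Cm^4\sqrt b\to0$.

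In case 1 the scores are bounded. So $|\Lambda-1|\le\delta$ at every level, and (14) follows.

In case 2, choose $A\ge1$ with $c_1A^2\ge\max(6,C_1)$. Call a level *near* if

$$|a-s(t)|\le A\bigl(\sqrt{(\log m)/t}+\delta\bigr).$$

At each slot time $v\in[T_0,t]$, the probabilities sum to one and $\Lambda\le m^2$, so $Y(v,s(v))\ge-2\log m$. Also $|s(t)-s(v)|\le C\phi(v)$. For a near level, Lemma 3(a) therefore gives

$$-Y(v,a)\le(2+4C_1A^2)\log m+C'(1+t^{2\rho-1}+t\delta^2).$$

Here $C'$ may depend on $T_0$, $\eta$ and $K$, and we enlarge it to cover $v\le T_0$.

The last term is $o(\log m)$ if $\rho\le\frac12$, and $o(m^{q_1})$ otherwise. Take $q_0=10+8C_1A^2$. Then $b\sum_{j<k}e^{-Y(jb,a)}\le b^{-1/2}$ for $k=\lfloor t/b\rfloor$. Hence $|\Lambda-1|\le\delta$ at near levels.

Let $a^\circ$ be the level closest to $s(t)$. For a level that is not near, the choice of $A$ gives $e^{Y(a)-Y(a^\circ)}\le m^{-6}$. Thus $G(a)\le Cm^{-6}$ and $x(a)\le Cm^{-4}$. Normalizing over the near levels proves (14). ∎

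**Lemma 8:** Let $\hat a$ be an equilibrium as in Lemma 2(b), and put

$$W=m^2\sum_ix_i[(a-\hat a_i)^2].$$

There is $w_0>0$, independent of $m$ and $b$, such that from any state DSLPC-I converges to $\hat a$ with probability at least $1-W/w_0$.

*Proof:* Distinct levels are at least $\delta$ apart, so $\sum_jx_j[|a-\hat a_j|]\le\delta W$. Replacing $\hat a_{-i}$ by $x_{-i}$ therefore changes the left side of (4) by at most $CW(a-\hat a_i)^2$. For $W\le w_0$ with $w_0$ small, (4) and (A1) give

$$-C(a-\hat a_i)^2\le U_i(a)-U_i(\hat a_i)\le-c(a-\hat a_i)^2.$$

Hence $U_i(\hat a_i)-\bar U_i\le C\delta^2W$. After decreasing $w_0$, we get $U_i(a)-\bar U_i\le-c\delta^2$ for every $a\ne\hat a_i$.

By (1), the conditional mean of $W$ shrinks by the factor $1-cb\delta^2$ in each slot until $W$ exceeds $w_0$. The maximal inequality bounds the probability of that event by $W/w_0$. Outside it, $W\to0$ almost surely. ∎

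### B. The Selection Theorem

**Theorem 1:** Assume (A1)–(A3). Fix positive Lipschitz initial profiles and admissible step sizes. If $\rho>\frac12$, assume $\chi\ne0$. Define

$$\hat n=\begin{cases}n^0,&\rho<\frac12,\\ n^\chi,&\rho=\frac12,\\ \underline n,&\rho>\frac12\text{ and }\chi<0,\\ \overline n,&\rho>\frac12\text{ and }\chi>0.\end{cases}$$

There is a closed periodic null set $\mathcal N\subset\mathbb R^N$, independent of the initial profiles unless $\rho=\frac12$, with the following property. If $m\to\infty$ with $ma^*$ bounded away from $\mathcal N$, then $\hat n(ma^*)/m$ is eventually a strict Nash equilibrium of the $m$-level game, and

$$\Pr\bigl(\text{DSLPC-I converges to }\hat n(ma^*)/m\bigr)\to1.$$

*Proof:* Let $\mathcal N$ consist of the irregular points, together with the relevant exceptional set of Lemma 6 when $\rho\le\frac12$. Strictness is Lemma 2(b).

Count level indices from $\lfloor ma^*\rfloor$, and shift $ms$ and $m\bar a$ by the same integer vector. By compactness we may assume $\theta_m=ma^*-\lfloor ma^*\rfloor\to\theta\notin\mathcal N$. Then $\hat n(\theta_m)=\hat n(\theta)$ for large $m$. Define $W$ with respect to this equilibrium.

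By Lemmas 7 and 8, it suffices to show that for each $\epsilon>0$ and all large $m$, every path in $\Omega_m$ reaches $W\le\epsilon$. Suppose not, and choose an offending path for infinitely many $m$. The rest of the argument is deterministic.

*Step 1: the approach to $a^*$.* On bounded time intervals, (14) and Riemann summation show that $Y'$ solves (10) with error $O(\delta)$. By Gronwall's inequality, it converges in $C^1$ to the solution of (10).

Wherever (14) holds and $V\le\eta_0$, the state inherits the bounds of Lemma 3(b). So (6)–(8) hold there with $\beta=1$. Take $\eta$ and $K$ from Lemma 4. By Lemma 5, choose $T_0\ge\eta^{-2}$ such that $V(T_0)<\eta^2$ for (10), and hence for the algorithm when $m$ is large. Lemmas 4 and 7 then give $V\le\phi$ and (9) up to time $t_m\sqrt{\log m}$.

In (9), let first $m$ and then $T$ tend to infinity. For $t=\tau t_m$ we obtain

$$z(t)/t=t^{-\alpha}(\chi\xi+o(1))+O(\delta),\tag{15}$$

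locally uniformly in $\tau\in(0,\infty)$. The constant in $O(\delta)$ does not depend on $\tau$.

*Step 2: rescaling.* Put $y_m(\tau)=\theta_m+mz(t)/t$. On compact sets of $\tau$ we have $V=O(\delta)$. Lemma 3(a) and (6) give

$$ms=y_m+o(1),\qquad\tau\,dy_m/d\tau=\Phi_\theta(m\bar a)-y_m+o(1).\tag{16}$$

The right sides are locally bounded, so a subsequence of $y_m$ converges locally uniformly to a curve $y$. The factor $mt_m^{-\alpha}$ tends to 0 if $\rho<\frac12$, and equals 1 otherwise. By (15),

$$\sup_{\tau>0}|y(\tau)-\zeta\xi\tau^{-\alpha}|<\infty,\qquad\zeta=\begin{cases}0,&\rho<\frac12,\\ \chi,&\rho\ge\frac12.\end{cases}\tag{17}$$

*Step 3: the case $\rho\le\frac12$.* Here $t\delta^2=\tau$. By Lemma 3(a), the continuity of $\pi_i$, and (14), the distribution of player $i$'s level index converges to the discrete Gaussian with parameters $y_i(\tau)$ and $\tau$. Its first two moments converge as well.

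Thus $m\bar a\to\mu(y,\tau)$, and $y$ solves (12). By (17) and Lemma 6, $y(\tau)\to\Phi(\hat n)$. For a large fixed $\tau$, the second moments of the discrete Gaussians about $\hat n$ sum to less than $\epsilon$. Then $W\le\epsilon$ at time $\tau t_m$ for large $m$, a contradiction.

*Step 4: the case $\rho>\frac12$.* By symmetry, assume $\chi<0$. Now $t\delta^2\to\infty$. By Lemma 3(a) and (14), player $i$'s level index concentrates on $[y_i]^-$ and $[y_i]^+$, and the other levels contribute $o(1)$ to its second moment. So (16) gives, almost everywhere,

$$\Phi([y]^-)\le y+\tau\,dy/d\tau\le\Phi([y]^+).\tag{18}$$

By (17), $y\le\Phi(\underline n)$ for small $\tau$. Since $\underline n$ is strict, $[y]^+\le\underline n$ on a neighborhood of that orthant. The upper bound in (18) therefore keeps $y\le\Phi(\underline n)$ for all $\tau$.

Let $y^{\min}=\liminf_{\tau\to\infty}y$, which is finite by (17), and put $n=[y^{\min}]^-$. The map $[\cdot]^-$ is a left-continuous step function, so eventually $[y]^-\ge n$. The lower bound in (18) gives $y^{\min}\ge\Phi(n)$, and hence $n\ge[\Phi(n)]^-$. By Lemma 2(a), $n\ge\underline n$, so $y^{\min}\ge\Phi(\underline n)$.

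Thus $y\to\Phi(\underline n)$. For a large fixed $\tau$ we have $[y]^-=[y]^+=\underline n$. Then $W\to0$ at time $\tau t_m$, again a contradiction. ∎

**Remark 2:** Theorem 1 also covers price competition with demands $d_i-p_i+\sum_{j\ne i}E_{ij}p_j$ and constant unit costs, after payoffs are rescaled to $[0,1]$. Take $E\ge0$ irreducible and a common price range containing the equilibrium in its interior. Then $J=E/2$. The usual condition that the row sums of $E$ are below one gives $\rho<\frac12$, so the learned prices do not depend on the initial profiles.

## VI. CONSEQUENCES FOR POWER CONTROL

### A. Dependence on Initialization and Efficiency

**Proposition 1:** Consider the power control game with $\frac12<\rho<1$.

(a) For every $h\in H$, some initial profiles give $\chi<0$ and others give $\chi>0$.

(b) For the uniform start, $\chi<0$ if all $a_i^*$ are close enough to 1, and $\chi>0$ if all are close enough to 0.

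(c) For the uniform start, $\chi\ne0$ for almost every $h\in H$.

*Proof:* See the Appendix.

**Definition 3:** DSLPC-I *selects* a rule $n(\cdot)$ if its probability of converging to $n(ma^*)/m$ tends to one along a set of integers $m$ of density one.

**Theorem 2:** In the power control game, fix all parameters except the path gains, with $\rho<1$. For almost every $h\in H$, the $m$-level game has several pure equilibria for a set of $m$ of positive density. With admissible step sizes, the following also holds.

(a) If $\rho<\frac12$, DSLPC-I selects $n^0$ from all positive Lipschitz initial profiles. Among the $m$ with several pure equilibria, those for which $n^0$ is the best one have relative density at most one half.

(b) If $\rho>\frac12$, the uniform start selects either the best equilibrium $\underline n$ or the worst equilibrium $\overline n$. It selects the best when all equilibrium powers are close enough to $P(1)$, and the worst when all are close enough to $P(0)$. In the same network, each of the two is selected by suitable initial profiles.

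*Proof:* The map $h\mapsto a^*$ is a diffeomorphism. So $1,a_1^*,\dots,a_N^*$ are rationally independent for almost every $h$, and by Weyl's theorem $ma^*$ is equidistributed modulo $\mathbb Z^N$.

Small neighborhoods of the closed null set $\mathcal N$ have small measure on the torus. Theorem 1 therefore shows that the success probabilities have Cesàro limit one, which is equivalent to selection. The claim about several equilibria follows from Remark 1 and Lemma 2(b). Part (b) follows from Proposition 1.

For the last claim in (a), note that $\mu$ is odd. Hence $n^0(-\theta)=-n^0(\theta)$ and $\underline n(-\theta)=-\overline n(\theta)$. The disjoint sets $\{n^0=\underline n\ne\overline n\}$ and $\{n^0=\overline n\ne\underline n\}$ thus have equal measure on the torus. Their boundaries lie in $\mathcal N$, so equidistribution completes the proof. ∎

### B. A Numerical Illustration

In a single cell, $\rho=(N-1)\gamma^*/S$, and the mean number of equilibria in (5) is

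$$\bigl[(1-\rho)(1+\gamma^*/S)^{N-1}\bigr]^{-1}.$$

The table evaluates these formulas for the values $M=80$ and $S=100$ used in [3], for which $\gamma^*\approx12.42$. It is not a simulation.

| Users | Load | Mean number of equilibria | Outcome given by Theorem 2 |
|---|---|---|---|
| 2 | 0.124 | 1.02 | independent of the initial profiles |
| 5 | 0.497 | 1.24 | independent of the initial profiles |
| 6 | 0.621 | 1.47 | best or worst |
| 8 | 0.869 | 3.37 | best or worst |
| 9 | 0.994 | about 62 | best or worst |

## VII. CONCLUSION

On most fine grids and for almost all path gains, reward-inaction learning from the uniform start reaches an exact equilibrium of the power control game, for any number of users. Below half load it restores the uniqueness that quantization removes, but has no preference for the efficient equilibrium. Above half load it ends at the best or the worst equilibrium, according to the side from which it approaches.

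The results do not cover coarse grids, users saturated at a power limit, or heavy load with $\chi=0$. The initial profiles must be fixed as the grid is refined. Some such restriction is necessary, because a start concentrated at any strict equilibrium remains there.

## APPENDIX
## PROOF OF PROPOSITION 1

Throughout, we work with (10), and $\alpha<\frac12$.

### A. Parts (a) and (b)

We prove the negative signs; the positive signs are symmetric. For (a), take $\pi_i(a)=e^{-L(a-a_i^*)_+}$ and let $L\to\infty$. For (b), take $\pi_i\equiv1$ and let $h$ tend to the corner of $H$ at which $a^*=(1,\dots,1)$.

In both families, the solutions converge on bounded time intervals to a *one-sided solution*, for which $\pi_i$ is the indicator of $[0,a_i^*]$. The first part of the proof of Lemma 5 gives $V\to0$ for this solution too.

*Step 1: estimates uniform over the family and its limit.* Let $V$ be small. For one player, put $w=a-a^*$ and let $\varphi$ be the density of $G$. On its support, $(\log\pi)'\le0$ and $w(\log\pi)'\le0$.

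Integrating $(w\varphi)'$ gives $1+G[wY']\ge0$. By (A1), $wY'\le\kappa zw-ctw^2$. Therefore

$$G[w^2]\le C(1/t+V^2),$$

and (6) holds.

Integrating $\varphi'$ gives $G[Y']\ge-\varphi(0)$. Here $\varphi(0)\le C$, because $\varphi$ increases on $[0,a^*/2]$. Since $Y'=\kappa z-\kappa tw+O(tw^2+tV|w|)$, it follows that

$$G[w]\le z/t+C(1/t+V^2).\tag{19}$$

Let $s^\circ$ maximize $Y$ on $[0,a^*]$. As in Lemma 3(a), $s^\circ-a^*=\min(z/t,0)+O(V^2)$, and $Y'(a)\ge ct(s^\circ-a)$ on $[0,s^\circ]$. Integrating $((s^\circ-a)\varphi)'$ over that interval gives $G[(s^\circ-a)_+^2]\le C/t$. Together with (19), this yields

$$|G_i[w]|\le|z_i|/t+C(t^{-1/2}+V^2).$$

So (7) holds with $\beta=\frac12$. By Lemma 4, $V\le Ct^{-\alpha}$ for $t\ge T_0$, uniformly for the one-sided solution and all family members close to it.

Put $Q=-\ell\cdot z$. By (6) and (19),

$$\dot Q\ge\rho Q/t-C(V^2+1/t).\tag{20}$$

Integrating, these family members satisfy, with a common constant $C_2$,

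$$-\chi\ge T^{-\rho}Q(T)-C_2T^{-\alpha}\qquad(T\ge T_0).\tag{21}$$

*Step 2: growth of the one-sided solution.* All its mass lies below $a^*$. By monotonicity of $B$, we have $a_i^*-B_i(a_{-i})\ge c\,(a_j^*-a_j)$ there whenever $J_{ij}>0$. Irreducibility and (A1) now give

$$\dot Q\ge c\sum_jG_j[|w|]\ge c'\|\dot Z\|.$$

Hence $\|Z\|\le CQ$. Since $|Y'|\le Ct$, the densities are at most $C(1+t)$. So $\dot Q\ge c/(1+t)$, and $Q\to\infty$.

Inequality (20) becomes

$$t\dot Q/Q\ge\rho-CV-C/Q.$$

The right side tends to $\rho$, so eventually $Q\ge t^{\rho/2}$. Both error terms are then integrable against $dt/t$, and $Q\ge ct^\rho$.

For some large $T$, the right side of (21) is therefore positive for the one-sided solution. By continuity at this fixed $T$, it is positive for nearby family members. For them, $\chi<0$. ∎

### B. Part (c)

The box $H$ is connected, and $\chi$ is not identically zero by (b). It suffices to prove that $\chi$ is real analytic.

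Fix $h_0\in H$ and a small convex complex neighborhood $\mathcal O$ of $[0,1]$. The payoffs extend holomorphically beyond the closure of $\mathcal O^N$, and to complex $h$ near $h_0$. The quantities $a^*$, $\kappa$ and $J$ extend as well. Using (3), take $\xi=D^{-1}\xi_0$ and $\ell=D\ell_0$, where $\xi_0$ and $\ell_0$ are normalized Perron vectors of $\gamma^*F$. Then (2) remains true.

Measure $\|Z\|$ by the supremum of $|Z_i|+|Z_i'|$ on $\mathcal O$. Equation (10) is a holomorphic differential equation in this Banach space wherever all the integrals $\int_0^1e^{Y_i}$ are nonzero. At $h_0$ we have $V\to0$ in this norm too, because $G$ concentrates at $a^*$.

Suppose $V$ and $|h-h_0|$ are small and $t$ is large. By Rouché's theorem, $Y_i'$ has a zero $s=a_i^*+z_i/t+O(V^2)$. Deform $[0,1]$ into the broken line from 0 through $s$ to 1. On this line,

$$\operatorname{Re}\,(Y_i(a)-Y_i(s))\le-ct|a-s|^2.$$

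Near $s$, this holds because $Y_i''/t$ is close to $-\kappa_i(h_0)$ and the segments are nearly real. Elsewhere, it holds because $(Y_i(a)-Y_i(s))/t$ is uniformly close to the real single-peaked payoff at $h_0$, minus its maximum.

Rescaling by $\sqrt t$ and using dominated convergence, we obtain, uniformly,

$$\int e^{Y_i(a)-Y_i(s)}\,da=(1+o(1))\sqrt{2\pi/(-Y_i''(s))}.$$

So the denominators do not vanish. On the broken line, $G_i$ is a complex measure of mass one with bounded total variation, and its second absolute moment about $s$ is $O(1/t)$. Taylor expansion gives (7) and (8) with $\beta=\frac12$, uniformly in $h$.

Take $\eta$ from Lemma 4, and choose a large $T_0$ with $V(T_0)<\eta^2$ at $h_0$. On a small complex neighborhood of $h_0$, the solution exists up to $T_0$ and satisfies the same inequality. By Lemma 4, it then exists for all time on this neighborhood. By (9), the holomorphic functions $h\mapsto t^{-\rho}\ell\cdot z(t)$ converge uniformly there. Their limit $\chi$ is holomorphic. ∎
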